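# Sharp Sampling Rates for Optimal Learning with a Local Parametric Belief Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how quickly the hierarchical knowledge gradient policy with radial basis functions (HKG-RBF) explores a finite set of alternatives. Cheng, Jamshidi and Powell showed that it measures every alternative infinitely often, provided that all of its local linear models remain biased. We allow each model to be either biased or accurate, which includes the case of a linear truth. When the best alternative is unique, we prove that every alternative receives at least $n^{1/3}$ of the first $n$ measurements, up to logarithmic factors, and that this exponent cannot be improved. The example that attains it also has worst-case opportunity cost of order at least $n^{-1/10}$. With a vanishing floor on the estimated bias and fixed cloud memberships, the policy attains the optimal rate $n^{-1/2}$ in probability, uniformly over bounded truths.

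**Keywords** Ranking and selection · Knowledge gradient · Local parametric model · Convergence rates

## 1 Introduction

We wish to find the best of finitely many alternatives from noisy and costly measurements. The knowledge gradient (KG) policy measures the alternative with the largest one-step value of information. Cheng, Jamshidi and Powell [5] combine it with a hierarchy of local linear models, each weighted by its estimated mean squared error. Their main theorem states that the resulting policy, HKG-RBF, measures every alternative infinitely often. The theorem gives no rate. It also assumes that every estimated bias stays away from zero, which excludes the case in which a global linear model is correct. This paper addresses both points.

The KG idea originates in [9]. Consistency is established for independent beliefs in [7], for correlated beliefs in [8], and for Gaussian processes in [2]. [12] introduces the hierarchical weights and proves consistency with a constant floor on the estimated bias. [1] carries the construction over to kernel regression.

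Sampling rates are understood for independent lookup tables. [14] derives the limiting sampling proportions of KG, which are all positive. [10] gives finite-time bounds that depend on the gaps between the means and apply after a random time, unless a fixed fraction of the budget is spent uniformly. We follow these two papers in comparing KG values through normal tail estimates. [16] bounds the Bayesian performance of KG under a submodularity assumption. For other procedures, [17] and [11] show that a good limiting allocation can coexist with slowly decaying errors. Outside sequential sampling, [13] examines the risk of combining a biased and an unbiased estimator when the bias is estimated by their difference, as it is in HKG-RBF.

Our contributions are as follows. 1) Under a weaker bias assumption than that of [5], we replace "infinitely often" by $n^{1/3}(\log n)^{-4/3}$ measurements when the best alternative is unique. Under the original assumption we obtain order $n$. 2) We show that the exponent $1/3$ is attained, so the linear growth known for lookup tables does not extend to HKG-RBF. In the same example a tie reduces the count to $O(n^{1/6})$, and the worst-case opportunity cost is of order at least $n^{-1/10}$. 3) We show that a small modification yields the optimal uniform rate $n^{-1/2}$, with no assumption on biases or gaps. To our knowledge, this frequentist guarantee is new even for lookup tables.

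Section 2 fixes the model, and Section 3 describes the policy. Section 4 proves the sampling rates, and Section 5 shows that they are sharp. Section 6 gives the uniform guarantee.

## 2 Model

Let $\mathcal X\subset\mathbb R^d$ contain $M\ge2$ alternatives. At time $n$ we choose $x^n$ and observe
$$\hat y^{n+1}=\mu_{x^n}+\epsilon^{n+1},\qquad \epsilon^{n+1}\sim\mathcal N(0,\lambda_{x^n}),$$
where the variances $\lambda_x>0$ are known. The truth $\mu$ is fixed, and Bayesian statements follow by integrating over it. We call $\mu$ *affine* if $\mu_x=\xi_x^T\alpha$ for some $\alpha$, where $\xi_x=(1,x^T)^T$.

Let $\Delta_x=\max_z\mu_z-\mu_x$. After $n$ measurements we select the alternative with the largest estimate $\theta^n_x$, and its gap is the opportunity cost $OC(n)$. All ties are broken by a fixed ordering.

We give each alternative its own independent sequence of errors. Let $S_x(N)$ be the sum of the first $N$ errors of $x$, and put $S^*(l)=\max_x\max_{N\le l}|S_x(N)|$. Doob's inequality on dyadic blocks gives, for $l>0$,
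$$\mathbb E\sup_{N\ge0}\frac{|S_x(N)|}{\max\{N,l\}}\le \frac{C}{\sqrt l},\qquad \mathbb E\, S^*(l)\le C\sqrt l. \tag{1}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. We omit time superscripts when the time is clear.

Table 1: Notation

| Variable | Description |
|---|---|
| $N_x^n$, $\bar N_x^n$ | Number of measurements of $x$ before time $n$, and $1+N_x^n$ |
| $m_x$, $u_x$ | Lookup table mean and variance |
| $f_x^g$, $V_x^g$, $v_x^g$ | Estimate, variance and estimated bias on level $g$ |
| $w_x^g$ | Weight of level $g$ |
| $\theta_x$, $s_x$ | Aggregated mean and variance |
| $\nu_x$ | Knowledge gradient of $x$ |

## 3 Knowledge Gradient with a Hierarchical Belief Model

### 3.1 The Belief Model

Level $0$ is a lookup table with independent, proper normal priors $\mathcal N(m_x^0,u_x^0)$. Its posterior mean is $f_x^0=m_x$, and its variance is $u_x=(1/u_x^0+N_x/\lambda_x)^{-1}$.

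Each level $g=1,\dots,G$ divides the observations into clouds. A measured point joins the nearest cloud, or opens a new one if all centers are farther away than a threshold. Each cloud $j$ fits a Bayesian linear regression on the features $\xi_x$, starting from a fixed nondegenerate prior $\mathcal N(\alpha^0,\Sigma^0)$. Its posterior is $\mathcal N(\alpha_j,\Sigma_j)$, and it holds $N_{x,j}$ observations of $x$.

The cloud carries the kernel $\varphi_j(x)=\exp(-(x-c_j)^TW_j^{-1}(x-c_j))$. Here $c_j$ is the mean of its points, and $W_j$ is the diagonal matrix of their sample variances. With $\kappa_j=\varphi_j/\sum_i\varphi_i$, the level reports
$$f_x^g=\sum_j\kappa_j(x)\,\xi_x^T\alpha_j,\qquad V_x^g=\sum_j\kappa_j(x)^2\,\xi_x^T\Sigma_j\xi_x. \tag{2}$$

We make two conventions explicit. First, the widths are bounded below by a positive constant, since a one-point cloud would otherwise have no kernel. Second, each level starts with one cloud and opens only finitely many more. The analysis in [5] also treats the clouds as a finite family.

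The estimated bias is $v_x^g=f_x^g-m_x$. With $E_x^0=u_x$ and $E_x^g=V_x^g+(v_x^g)^2$ for $g\ge1$, the levels are combined by
$$s_x=\Big(\sum_{g=0}^G1/E_x^g\Big)^{-1},\qquad w_x^g=s_x/E_x^g,\qquad \theta_x=\sum_{g=0}^Gw_x^gf_x^g. \tag{3}$$
We also consider a variant with a *floor* $(\delta,p)$, where $\delta>0$ and $p\ge0$. It uses
$$E_x^g=V_x^g+\max\{(v_x^g)^2,\ \delta\bar N_x^{-p}\},\qquad g\ge1. \tag{4}$$
The case $p=0$ is the floor of [12]. No floor is used unless we say so.

### 3.2 The Policy

Consider a candidate measurement $x$. On level $g\ge1$, let $I$ be its nearest existing cloud, let $\kappa^+$ be the kernel weights after $x$ is added to $I$, and put $\gamma=\lambda_x+\xi_x^T\Sigma_I\xi_x$. The look-ahead coefficients of [5, equations (17) and (18)] are
$$a_z^g(x)=\sum_j\kappa_j^+(z)\,\xi_z^T\alpha_j+\kappa_I^+(z)\,(f_x^g-\xi_x^T\alpha_I)\,\frac{\xi_z^T\Sigma_I\xi_x}{\gamma}, \tag{5}$$
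$$b_z^g(x)=\kappa_I^+(z)\sqrt{\lambda_x+V_x^g}\;\frac{\xi_z^T\Sigma_I\xi_x}{\gamma}. \tag{6}$$
On level $0$ they are $a_z^0(x)=m_z$ and $b_z^0(x)=\mathbf 1\{z=x\}\,u_x/\sqrt{\lambda_x+u_x}$.

Let $a_z(x)=\sum_gw_z^ga_z^g(x)$ and $b_z(x)=\sum_gw_z^gb_z^g(x)$. As in the convergence proof of [5], HKG-RBF measures a maximizer of
$$\nu_x=h(a(x),b(x)),\qquad h(a,b)=\mathbb E\max_z(a_z+b_zZ)-\max_za_z, \tag{7}$$
where $Z$ is standard normal.

Finally, let $k_x$ be one plus the smallest of $N_x$ and the counts $N_{x,I}$ on levels $1,\dots,G$.

## 4 Convergence Results

We now bound the number of measurements from below. The supporting lemmas are stated and proved in Appendix A.

Call level $g\ge1$ *biased at $x$* if $\liminf_n|v_x^{g,n}|>0$. Call it *calibrated at $x$* if $\mu_x\ne m_x^0$ and, for some random $C<\infty$ and all $n$,
$$|f_x^{g,n}-\mu_x|\le C\sqrt{V_x^{g,n}\log(e+1/V_x^{g,n})}. \tag{8}$$

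**Assumption 1** *Almost surely, for every $x$, each level $g\ge1$ is biased or calibrated at $x$.*

Assumption 2 of [5] requires the first option for every $x$ and $g\ge1$.

**Theorem 1** *Suppose that Assumption 1 holds or that a floor is used. Then $N_x^n\to\infty$ and $\theta_x^n\to\mu_x$ almost surely for every $x$. If $\mu$ has a unique maximizer, then almost surely there is a $c>0$ such that, for all large $n$:*

*(a) under Assumption 1, $N_x^n\ge c\,n^{1/3}(\log n)^{-4/3}$ for every $x$;*

*(b) under Assumption 1, $N_x^n\ge cn$ for every $x$ at which all levels $g\ge1$ are biased;*

*(c) with a floor $(\delta,p)$, $N_x^n\ge c\,n^{1/\max\{1,p\}}$ for every $x$.*

*Proof* Constants may depend on the sample path. Write $k(t)$ for the value of $k_{x^t}$ at time $t$. If $k(t)\le K$, the measurement either opens a cloud or increases a counter $N_x$ or $N_{x,j}$ whose value is below $K$. There are finitely many counters, so this happens at most $CK$ times. Hence $k(t)\to\infty$, and for all large $n$ some $t\in[n/2,n]$ has $k(t)\ge cn$.

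Fix a time $t$, and put $x=x^t$ and $k=k(t)$. Note that $s_x\le u_x\le C/k$. Suppose that $s_y\ge C_1/k$ for a sufficiently large $C_1$. Then $y\ne x$, and Lemma 3 gives
$$b_y(y)-b_x(y)\ge cs_y-Cs_x\ge cs_y/2.$$
One of these two slopes therefore differs by at least $cs_y/4$ from the slope at the maximizer of $a(y)$. The entries of $a(y)$ are bounded, and so is $s_y$. Lemma 1 now gives $\nu_y\ge\exp(-C/s_y^2)$. Since $\nu_x\ge\nu_y$, every $y$ satisfies
$$s_y\le C/k\qquad\text{or}\qquad \nu_x\ge\exp(-C/s_y^2). \tag{9}$$
Lemmas 1 and 3 also give $\nu_x\le C/k$. Thus, once $k$ is large,
$$s_y\le C/\sqrt{\log k}\qquad\text{for all }y. \tag{10}$$

Let $m_y(N)$ be the lookup table mean after $N$ measurements of $y$. For $N\ge1$ it is normal, with density at most $C\sqrt N$. The series $\sum_N N^{-1}\log^{-3/2}(e+N)$ converges. If $\mu_y\ne m_y^0$, the Borel–Cantelli lemma therefore gives, almost surely,
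$$|m_y(N)-\mu_y|\ge c\,\big((1+N)\log(e+N)\big)^{-3/2}\qquad\text{for all }N\ge0. \tag{11}$$
Estimates of this kind go back to [6].

Suppose that $y$ is measured finitely often. Then $u_y$ stays away from zero, while $s_y\to0$ by (10). So $E_y^g\to0$ along a subsequence, for some $g\ge1$. This is impossible with a floor, or if the level is biased at $y$. If it is calibrated, (8) forces the final value of $m_y$ to equal $\mu_y$, contrary to (11). Hence $N_y^n\to\infty$, and Lemma 3(iv) gives $\theta_y^n\to\mu_y$.

Now let the maximizer of $\mu$ be unique. By Lemma 3(iii), $a(x^t)\to\mu$, so the gap between its two largest entries stays away from zero for large $t$. The slopes $b_z(x^t)$ are $O(1/k(t))$, and Lemma 1 yields $\nu_{x^t}\le\exp(-ck(t)^2)$ for large $t$. Both cases of (9) then give $s_y\le C/k(t)$.

Choose $t\in[n/2,n]$ with $k(t)\ge cn$. By (3), each $y$ has a level $g\ge0$ with $E_y^{g,t}\le C/n$. If $g=0$, then $\bar N_y^t\ge cn$. If $g\ge1$ and a floor is used, then $(\bar N_y^t)^p\ge cn$, which is impossible for large $n$ when $p<1$. This proves (c).

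Without a floor, a level $g\ge1$ with $E_y^{g,t}\le C/n$ cannot be biased at $y$ when $n$ is large, which proves (b). It is therefore calibrated, and
$$|m_y^t-\mu_y|\le|v_y^{g,t}|+|f_y^{g,t}-\mu_y|\le C\sqrt{(\log n)/n}.$$
Comparison with (11) gives $(\bar N_y^t)^{3/2}\ge c\sqrt n/\log^2n$, which proves (a). ∎

**Corollary 1** *Let $\mu$ be affine with a unique maximizer, and let $\mu_x\ne m_x^0$ for all $x$. Then, almost surely, $N_x^n\ge c\,n^{1/3}(\log n)^{-4/3}$ for every $x$, and $OC(n)=0$, for all large $n$. These conditions hold almost surely if the truth is drawn from the prior $\mathcal N(\alpha^0,\Sigma^0)$ of the linear model.*

*Proof* Every level is calibrated by Lemma 4, so Theorem 1 applies. The excluded values of $\alpha$ lie in finitely many hyperplanes. ∎

In this setting a level with a single cloud has $v_x^{g,n}\to0$, so the theorem of [5] does not apply.

## 5 Sharpness of the Rate

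The proof above suggests why the exponent is $1/3$. The policy regards an alternative as well known once its sample mean falls within about $n^{-1/2}$ of an accurate regression estimate. The $N$-th sample mean does so with probability about $\sqrt{N/n}$, and these probabilities add up to one near $N=n^{1/3}$. We now prove that this mechanism occurs.

### 5.1 An Example with Four Alternatives

Let $\mathcal X$ consist of the vertices $1,2,3$ of a triangle and its centroid $o$. Take $G=1$, with a threshold so large that there is only one cloud. The noise variances are $\lambda_i=1$ at the vertices and $\lambda_o=\lambda=200$.

On both levels, the three vertex values have independent $\mathcal N(0,4^{-k_0})$ priors, where $k_0\ge3$ is an absolute constant fixed in Lemma 6. The lookup table prior at $o$ is $\mathcal N(0,\lambda)$.

Here $u_i=1/(4^{k_0}+N_i)$. Put
$$\bar m=\frac{m_1+m_2+m_3}{3},\qquad U=\frac{u_1+u_2+u_3}{9},\qquad r=\frac{N_o}{\lambda},\qquad q=\frac1{1+rU}.$$
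Let $K_{zx}=\xi_z^T\Sigma\xi_x$. Conditioning first on the vertex data and then on the centroid data gives
$$\begin{gathered}K_{oo}=qU,\qquad K_{oi}=\frac{qu_i}{3},\qquad K_{ij}=u_i\mathbf 1\{i=j\}-\frac{qr\,u_iu_j}{9},\\ v_o^1=q\Big(\bar m-m_o+\frac{Um_o}{\lambda}\Big).\end{gathered} \tag{12}$$
With one cloud, equations (5) and (6) give
$$a(x)=\theta,\qquad b_z(x)=\frac{\mathbf 1\{z=x\}\,w_x^0u_x}{\sqrt{\lambda_x+u_x}}+\frac{w_z^1K_{zx}}{\sqrt{\lambda_x+K_{xx}}}. \tag{13}$$
We write $B_x(z,z')=|b_z(x)-b_{z'}(x)|$.

For $k\ge k_0$, *stage $k$* consists of the times at which $4^{-k-1}<\max_iu_i\le4^{-k}$. Put $\varepsilon_k=2^{-k}/36$. Let $\sigma$ be the first time at which
$$\bar N_o\,(|\bar m-\mu_o|+\varepsilon_k)>1,$$
where $k$ is the current stage. Let $\tau_k$ count the measurements of $o$ made at times $t<\sigma$ in stages up to $k$. Lemma 6 shows that every affine $\mu$ with $\|\mu\|_\infty\le2^{-k_0}$ satisfies
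$$\mathbb P(\sigma=\infty)\ge7/8,\qquad \mathbb P(\tau_k\ge T)\le C\,2^{k/3}/\sqrt T\quad(T\ge1). \tag{14}$$

### 5.2 Sampling Rates and Opportunity Cost

**Theorem 2** *In this example, HKG-RBF has the following properties.*

*(a) For every affine $\mu$ with $\|\mu\|_\infty\le2^{-k_0}$, we have $N_o^n=O(n^{1/3}\log^3n)$ with probability at least $7/8$.*

*(b) Let $\mu^\Delta$ be the affine truth with $\mu_1=\mu_2=0$, $\mu_3=-3\Delta$ and $\mu_o=-\Delta$. There is a constant $C$ such that, for all $n\ge1$ and $0<\Delta\le2^{-k_0}/3$,*
$$\mathbb P_{\mu^\Delta}\big(N_o^n\le C(\sqrt n/\Delta)^{1/3}\big)\ge1/2.$$

*(c) There is a $c>0$ such that, for all large $n$,*
$$\sup_{\|\mu\|_\infty\le1}\mathbb P_\mu\big(OC(n)\ge n^{-1/10}\big)\ge c.$$

For the truths in (a) that also satisfy Corollary 1, we obtain $N_o^n=n^{1/3+o(1)}$ with probability at least $7/8$.

*Proof* (a) Take $T=2^{2k/3}k^3$ in (14). By the Borel–Cantelli lemma, $\tau_k\le2^{2k/3}k^3$ for all large $k$. Time $n$ lies in a stage $k$ with $4^k\le4^{k_0}+n$, and $N_o^n\le\tau_k$ when $\sigma=\infty$.

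(b) By (1) and (14), the event $\mathcal E=\{\sigma=\infty,\ S^*(n)\le C\sqrt n\}$ has probability at least $3/4$ for a suitable $C$. We work on $\mathcal E$ at times $t\le n$, with constants independent of $n$ and $\Delta$. Lemma 4 gives
$$|\theta_z-\mu_z|\le Cs_z\sqrt n. \tag{15}$$
In stage $k$ we have $N_o\le36\cdot2^k$ and $U\le4^{-k}/3$, so $rU\le1/100$. By Lemma 5, $B_i(i,z)\ge K_{oi}\ge u_i/4\ge s_i/4$ for every vertex $i$ and every $z\ne i$. If $s_o\ge u_i$, then (13) also gives $B_o(o,i)\ge(2^{-1/2}-1/3)s_o/\sqrt\lambda$. Together these bounds show that
$$\max_xB_x(z,z')\ge c\max\{s_z,s_{z'}\}\qquad(z\ne z'). \tag{16}$$

Let $*$ maximize $\theta$. Choose $z\in\{1,2\}\setminus\{*\}$ and put $s=\max\{s_*,s_z\}$. Since $\mu_z\ge\mu_*$, (15) gives $\theta_*-\theta_z\le Cs\sqrt n$. Moreover, $s\ge s_z\ge K_{zz}/2\ge c/n$. By (16) and Lemma 1,
$$\max_x\nu_x\ge\exp(-C_2n). \tag{17}$$

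Suppose that vertex $3$ is measured while $u_3\le\Delta/(A\sqrt n)$, where $A$ is a large constant. By Lemma 1, some $z\ne*$ satisfies
$$\nu_3\le3\Psi(\theta_*-\theta_z,\ B_3(*,z)).$$
The value $\nu_3$ is positive and maximal, and $\Psi(\cdot,b)/b$ is nondecreasing in $b$. Hence $B_x(*,z)\le3B_3(*,z)$ for every $x$.

This rules out $\{*,z\}=\{1,2\}$. Indeed, (12) gives $B_3(1,2)\le\max\{u_1,u_2\}/100$, whereas $B_i(1,2)\ge u_i/4$ for $i=1,2$. Every other pair has $|\mu_*-\mu_z|\ge\Delta$.

By (12) and (13), $B_3(*,z)\le2u_3$, so (16) gives $\max\{s_*,s_z\}\le Cu_3$. For large $A$, (15) then yields $\theta_*-\theta_z\ge\Delta/2$. Consequently
$$\nu_3\le3\Psi(\Delta/2,2u_3)\le6\exp(-A^2n/32),$$
which contradicts (17) when $A$ is large enough.

It follows that $1/u_3^n\le C\sqrt n/\Delta$ on $\mathcal E$. Let $k$ be the largest integer with $4^k\le C\sqrt n/\Delta$. Then $N_o^n\le\tau_k$ on $\mathcal E$. By (14), $\tau_k$ exceeds a large multiple of $2^{2k/3}$ with probability at most $1/4$. This proves (b).

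(c) We use Le Cam's two-point method. Take $\Delta=n^{-1/10}$, so that the bound in (b) is $T=Cn^{1/5}$. If $o$ is selected with probability at least $1/4$ under $\mu^\Delta$, the claim follows. Otherwise the event
$$F=\{N_o^n\le T,\ o\text{ is not selected}\}$$
has probability at least $1/4$.

Let $\mu'$ agree with $\mu^\Delta$ except that $\mu'_o=\Delta$. The event $F$ depends only on the vertex observations and the first $\lfloor T\rfloor$ observations of $o$. The Cauchy–Schwarz inequality, applied to their likelihood ratio, gives
$$\mathbb P_{\mu^\Delta}(F)^2\le\mathbb P_{\mu'}(F)\exp(4T\Delta^2/\lambda).$$
Since $T\Delta^2$ is constant, $\mathbb P_{\mu'}(F)\ge c$. Under $\mu'$, the event $F$ implies $OC(n)\ge\Delta$. ∎

## 6 A Uniform Guarantee

A floor stops the policy from relying on a chance agreement between two levels. We combine it with *fixed memberships*: once an alternative has joined a cloud, that cloud is used for all its later measurements and look-aheads. Centers and widths still move. Each level then opens at most $M$ clouds, and $k_x=\bar N_x$.

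**Theorem 3** *Use fixed memberships and a floor $(\delta,p)$ with $p<1$. For all $L,\eta>0$ there are $c,C>0$ with the following property. For every $n\ge1$ and every $\mu$ with $\|\mu\|_\infty\le L$, with probability at least $1-\eta$,*
$$\bar N_x^n\ge c\min\{n,\ \sqrt n/\Delta_x\}\quad\text{for all }x,\qquad OC(n)\le C/\sqrt n.$$

No policy has a better uniform order. The truths $(n^{-1/2},0,\dots,0)$ and $(0,n^{-1/2},0,\dots,0)$ have different maximizers, while the divergence between their observation laws stays bounded. The case $G=0$ of the theorem is the policy of [7].

*Proof* Small $n$ are covered by adjusting the constants. By Lemma 3, outside an event of probability $\eta/4$ the variable $R$ of that lemma is below a fixed bound. We work on this event, where the constants in Lemma 3 and (10) are nonrandom and uniform in $\mu$. The floor and Lemma 3(iv) give
$$s_y\ge c/\bar N_y,\qquad 1-w_y^0\le C\bar N_y^{p-1},\qquad |\theta_y-m_y|\le C\bar N_y^{p/2-1}. \tag{18}$$

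Call $t<n$ *heavy* if $x=x^t$ has $\bar N_x>n/(2M)$. At least $n/2$ times are heavy. At such a time, (10) and (18) imply $\bar N_y\ge c\sqrt{\log n}$ for all $y$. Hence $1-w_y^0\le\omega_n$ for a nonrandom sequence $\omega_n\to0$. For large $n$, Lemma 3 gives $b_y(y)-b_z(y)\ge c/\bar N_y$ whenever $z\ne y$.

Put $D_y=|\theta_y-\max_{z\ne y}\theta_z|$. Let $y_1$ and $y_2$ have the largest and second largest estimates, and put $D=D_{y_1}=D_{y_2}=\min_yD_y$. Lemmas 1 and 3 yield
$$\nu_y\ge\Psi\big(D_y+C/\bar N_y,\ c/\bar N_y\big)\ge\frac{c}{\bar N_y}\exp(-C\bar N_y^2D_y^2). \tag{19}$$
For an upper bound on $\nu_x$, we separate the pairs in Lemma 1 that contain $x$ from those that do not:
$$\nu_x\le\frac Cn\exp(-cn^2D_x^2)+\frac{C\omega_n}{n}\exp\Big(-\frac{c\,(nD-C)_+^2}{\omega_n^2}\Big).$$
By (19), $\nu_x\ge\nu_{y_1}\ge(c/n)\exp(-Cn^2D^2)$. Since $(nD)^2\le2(nD-C)_+^2+2C^2$, the second term is at most $\nu_x/2$ for large $n$. Taking logarithms in $\nu_y\le\nu_x$ now gives
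$$cn^2D_x^2+\log(n/\bar N_y)\le C\bar N_y^2D_y^2+C\qquad\text{for all }y. \tag{20}$$

Apply (20) to $y_1$ and $y_2$, using $D_x\ge D$ and $\bar N_y\le n$. For a sufficiently small constant $\varepsilon\le1/(2M)$, we obtain
$$\bar N_{y_1},\bar N_{y_2}\ge\varepsilon n,\qquad D_x\le C(D+1/n).$$
Fix $\rho>0$ and suppose that $D\le\rho/\sqrt n$. Let $z\in\{y_1,y_2\}$ have the largest estimate among the alternatives other than $x$. Then $\bar N_x,\bar N_z\ge\varepsilon n$, and (18) gives $|m_x-m_z|\le C\rho/\sqrt n$ for large $n$. By Lemma 7, the expected number of such times is at most $C\rho n$.

We can therefore choose $\rho$ so that, outside a further event of probability $\eta/4$, some heavy time has $D>\rho/\sqrt n$. At that time, (20) gives $\bar N_yD_y\ge c_1\sqrt n$ for all $y$.

By (18), at all times,
$$\bar N_z|\theta_z-\mu_z|\le C\big(|S_z(N_z)|+\bar N_z^{1/2}\big). \tag{21}$$
Suppose that $\bar N_y\le\varepsilon'n$ at the time just found, where $\varepsilon'<\varepsilon$. Then $y\ne y_1$ and $D_y\le\Delta_y+|\theta_{y_1}-\mu_{y_1}|+|\theta_y-\mu_y|$. Hence
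$$c_1\sqrt n\le\bar N_y\Delta_y+C\frac{\varepsilon'}{\varepsilon}\big(S^*(n)+\sqrt n\big)+C\big(S^*(\varepsilon'n)+\sqrt{\varepsilon'n}\big).$$
By (1), the last two terms have expectation at most $C\sqrt{\varepsilon'n}$. For small $\varepsilon'$, their sum is at most $c_1\sqrt n/2$ outside an event of probability $\eta/4$. Since counts only increase, the bound on $\bar N_y^n$ follows.

Finally, apply (1) with $l=c\min\{n,\sqrt n/\Delta_y\}$ and use (21). Outside one more event of probability $\eta/4$,
$$|\theta_y^n-\mu_y|\le C\big(n^{-1/2}+\Delta_y^{1/2}n^{-1/4}\big)\qquad\text{for all }y.$$
Comparing the selected $y$ with a true maximizer gives $\Delta_y\le C(n^{-1/2}+\Delta_y^{1/2}n^{-1/4})$. Therefore $\Delta_y\le C/\sqrt n$. ∎

## 7 Conclusion

When each level is biased or calibrated and the best alternative is unique, the sharp guaranteed sampling exponent of HKG-RBF is $1/3$. Chance agreement between the levels slows exploration enough to make the worst-case opportunity cost of order at least $n^{-1/10}$. A vanishing floor with fixed memberships gives the optimal order $n^{-1/2}$.

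The results have three limitations. Without a floor, we do not treat levels that are neither biased nor calibrated. The rate $n^{-1/10}$ is only a lower bound, and the worst case may be slower. Theorem 3 is a bound in probability, and we have not tracked how its constants depend on $M$ or on the geometry of $\mathcal X$.

## A Proofs

**Lemma 1** *For $D,b\ge0$, let $\Psi(D,b)=\mathbb E(bZ-D)_+$. Then $\Psi$ is nonincreasing in $D$, $\Psi(D,b)/b$ is nondecreasing in $b$, and for $b>0$,*
$$c\,b\,e^{-D^2/b^2}\le\Psi(D,b)\le b\,e^{-D^2/(2b^2)}.$$
*For vectors $a,b$, with $*$ a maximizer of $a$,*
$$\max_{z\ne*}\Psi(a_*-a_z,|b_z-b_*|)\le h(a,b)\le\sum_{z\ne*}\Psi(a_*-a_z,|b_z-b_*|).$$

*Proof* Monotonicity in $D$ is clear. The function $\Psi$ is convex in $b$ and vanishes at $b=0$, which gives the monotonicity of $\Psi/b$. With $\phi$ the normal density, $\phi(t+2)\le\mathbb E(Z-t)_+\le\phi(t)$ for $t\ge0$, which gives the exponential bounds. Finally,
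$$h(a,b)=\mathbb E\max_{z\ne *}\big((b_z-b_*)Z-(a_*-a_z)\big)_+,$$
and a maximum of nonnegative terms lies between any one term and their sum. ∎

The next lemma adapts the Cauchy–Binet argument of [3] for the boundedness of weighted least squares solutions. See also [15].

**Lemma 2** *There is a nonrandom $C$ such that, for every cloud $j$ and alternative $x$, at all times,*
$$\|\Sigma_j\xi_x\|\le C\,\xi_x^T\Sigma_j\xi_x,\qquad \xi_x^T\Sigma_j\xi_x\le C/(1+N_{x,j}).$$

*Proof* We have $\Sigma_j^{-1}=(\Sigma^0)^{-1}+\sum_xN_{x,j}\xi_x\xi_x^T/\lambda_x$, which gives the second bound.

Write this matrix as $\sum_i\pi_i\zeta_i\zeta_i^T$ with $\pi_i\ge0$, where the fixed list $(\zeta_i)$ consists of the $\xi_x$ and an orthonormal eigenbasis of $\Sigma^0$. For a set $J$ of $d$ indices, define the vector $\chi_J$ by $\chi_J^Tw=\det((\zeta_i)_{i\in J},w)$. The Cauchy–Binet formula gives
$$\Sigma_j=\det(\Sigma_j)\sum_J\Big(\prod_{i\in J}\pi_i\Big)\chi_J\chi_J^T.$$
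There are finitely many pairs $(J,x)$, so a single $C$ satisfies $\|\chi_J\|\,|\chi_J^T\xi_x|\le C(\chi_J^T\xi_x)^2$ for all of them. Summing proves the first bound. ∎

**Lemma 3** *Let $R$ be the supremum of all $|m_x|$ and $\|\alpha_j\|$ over time. Then $R<\infty$ almost surely. With fixed memberships, $\mathbb ER\le C(1+\|\mu\|_\infty)$. With constants that depend only on the model and on upper bounds for $R$ and the number of clouds:*

*(i) $cs_x\le b_x(x)\le C/k_x$;*

*(ii) $|b_z(x)|\le C\min\{s_z,\ (1-w_z^0)/k_x\}$ for $z\ne x$;*

*(iii) $|a_z(x)-\theta_z|\le C/k_x$;*

*(iv) $|\theta_z-m_z|\le\sum_{g\ge1}\sqrt{w_z^gs_z}$.*

*Proof* Let $S_{x,j}$ be the sum of the errors of the observations of $x$ in cloud $j$. Assignments do not depend on the current error, so these sums follow normal random walks, possibly stopped. We have
$$\alpha_j=\Sigma_j\Big((\Sigma^0)^{-1}\alpha^0+\sum_x\xi_x\,\frac{N_{x,j}\mu_x+S_{x,j}}{\lambda_x}\Big). \tag{22}$$
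Lemma 2 gives $\|\alpha_j\|\le C(1+\|\mu\|_\infty+\max_x|S_{x,j}|/(1+N_{x,j}))$, and $m_x$ obeys the analogous bound. The strong law gives $R<\infty$. With fixed memberships, $S_{x,j}$ is either zero or $S_x(N_x)$, so (1) bounds $\mathbb ER$.

The centers are bounded and the widths are bounded below, so $\kappa_j(z)\ge c$. Hence $\xi_z^T\Sigma_j\xi_z\le CV_z^g$. Applying Lemma 2 to both $z$ and $x$ yields
$$\|\Sigma_j\xi_z\|\le CV_z^g,\qquad |\xi_z^T\Sigma_j\xi_x|\le C\min\{V_z^g,\ 1/(1+N_{x,j})\}. \tag{23}$$
Thus $|b_z^g(x)|\le C\min\{V_z^g,1/k_x\}$ for $g\ge1$. Since $w_z^gV_z^g\le s_z$, this proves (ii) and the upper bound in (i). The lower bound follows from $b_x^g(x)\ge0$ and $w_x^0u_x=s_x$.

Cloud $I$ holds at least $k_x-1$ points. Adding one changes its center, its width, and therefore all kernel weights, by $O(1/k_x)$. With (5) and (23), this proves (iii). For (iv), use $w_z^g|v_z^g|\le w_z^g\sqrt{E_z^g}=\sqrt{w_z^gs_z}$. ∎

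**Lemma 4** *If $\mu$ is affine, then (8) holds almost surely for all $x$ and $g\ge1$. In the example of Section 5, if also $\|\mu\|_\infty\le1$, then $|\theta_z^t-\mu_z|\le Cs_z^t(1+S^*(n))$ for $t\le n$, with $C$ nonrandom.*

*Proof* Let $\mu_x=\xi_x^T\alpha$. By (22),
$$\alpha_j-\alpha=\Sigma_j\Big((\Sigma^0)^{-1}(\alpha^0-\alpha)+\sum_x\xi_xS_{x,j}/\lambda_x\Big).$$
Writing $V=V_z^g$, we obtain from (23)
$$|f_z^g-\mu_z|\le CV+C\sum_{x,j}\min\{V,\ 1/(1+N_{x,j})\}\,|S_{x,j}|.$$
The law of the iterated logarithm implies $|S_{x,j}|\le C\sqrt{N_{x,j}\log(e+N_{x,j})}$ with a random $C$. The function $\min\{V,1/N\}\sqrt{N\log(e+N)}$ is largest at $N=1/V$, and $V$ is bounded. This proves (8).

In the example, the same display gives $|f_z^1-\mu_z|\le CV_z^1(1+S^*(n))$. Also $|m_z-\mu_z|\le Cu_z(1+S^*(n))$. Averaging with the weights (3) completes the proof. ∎

**Lemma 5** *In the example of Section 5, $B_i(i,z)\ge K_{oi}$ for every vertex $i$ and every $z\ne i$. The policy does not measure $o$ at any time at which $|m_o-\bar m|\le\sqrt U/2$ and $|m_o|\le2$.*

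*Proof* By (12), $1\ge u_i\ge K_{ii}\ge qu_i=3K_{oi}$. For distinct vertices $i$ and $j$, (13) gives
$$b_i(i)\ge K_{ii}/\sqrt2\ge2K_{oi},\qquad b_j(i)\le0,\qquad w_o^1K_{oi}/\sqrt2\le b_o(i)\le K_{oi}.$$
This proves the first claim, and also $B_j(o,i)\ge w_o^1K_{oj}/\sqrt2$ for all vertices $i,j$.

Under the stated conditions, (12) gives $(v_o^1)^2\le K_{oo}$. Therefore $w_o^0u_o=s_o=w_o^1E_o^1\le2w_o^1K_{oo}$. Since $K_{oo}$ is the average of the $K_{oj}$,
$$0\le b_o(o)\le\frac{3w_o^1\max_jK_{oj}}{\sqrt\lambda},\qquad 0\le b_i(o)\le\frac{K_{oi}}{\sqrt\lambda}.$$
As $3\sqrt2/\sqrt\lambda=0.3$, every pair $z\ne z'$ satisfies $B_o(z,z')\le0.3\max_iB_i(z,z')$. All candidates share the intercepts $\theta$. By Lemma 1, $\nu_o\le3\cdot0.3\max_i\nu_i$, and $\max_i\nu_i>0$. So $o$ is not chosen. ∎

**Lemma 6** *There is an absolute constant $k_0\ge3$ for which (14) holds for all affine $\mu$ with $\|\mu\|_\infty\le2^{-k_0}$.*

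*Proof* The constants below do not depend on $k_0$ or $\mu$.

We first control the motion of $\bar m$. With $l=4^{k_0}+N_i$, we have $m_i-\mu_i=(S_i(N_i)-4^{k_0}\mu_i)/l$. For each fixed $l$, its expected absolute value is at most $2/\sqrt l$. Let $Z_k$ be the supremum of $|\bar m-\mu_o|$ over stage $k$. Since $\mu_o$ is the average of the $\mu_i$, (1) gives $\mathbb EZ_k\le C2^{-k}$.

A measurement of vertex $i$ changes $m_i$ by $(\epsilon-(m_i-\mu_i))/(l+1)$. During stage $k$, the process $\bar m$ is therefore a martingale plus a drift. The total conditional variance of the martingale is at most $\sum_{l>4^k}l^{-2}\le4^{-k}$. The expected total variation of the drift is at most $\sum_{l\ge4^k}2l^{-3/2}\le C2^{-k}$.

Divide stage $k$ into *phases*, starting a new one whenever $\bar m$ is more than $\varepsilon_k$ from its value at the start of the current phase. Let $Q_k$ be their number. Between the starts of consecutive phases, either the martingale or the drift moves by more than $\varepsilon_k/2$. Orthogonality of martingale increments gives
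$$\mathbb EQ_k\le1+C4^{-k}/\varepsilon_k^2+C2^{-k}/\varepsilon_k\le C.$$

Call a measurement of $o$ at a time $t<\sigma$ in stage $k$ a *capture* if it results in $|m_o-\bar m|\le\varepsilon_k$. The new value satisfies $|m_o|\le2$. It also stays within $3\varepsilon_k\le\sqrt U/2$ of $\bar m$ for the rest of the phase. By Lemma 5, each phase contains at most one capture.

Let $X_N=(N+1)(m_o(N)-\mu_o)=S_o(N)-\mu_o$. A measurement made at count $N$ is a capture exactly when $X_{N+1}$ lies within $(N+2)\varepsilon_k$ of $(N+2)(\bar m-\mu_o)$. Before $\sigma$, this interval is contained in $[-2,2]$. If $|X_N|\le1$, the conditional probability of a capture is therefore at least $c(N+1)\varepsilon_k$. Summing over the measurements in each stage gives
$$\mathbb E\sum_{N<\tau_k}(N+1)\mathbf 1\{|X_N|\le1\}\le C\sum_{j=k_0}^k\mathbb EQ_j/\varepsilon_j\le C2^k.$$
We use this bound for $N>2^{2k/3}$, and $\mathbb P(|X_N|\le1)\le C/\sqrt{N+1}$ for smaller $N$. The result is
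$$\mathbb E\,\#\{N<\tau_k:\ |X_N|\le1\}\le C2^{k/3}. \tag{24}$$

Let $\mathcal G_N$ be generated by all vertex errors and $X_0,\dots,X_N$. Then $X$ is a $\mathcal G$-martingale, and $\tau_k$ is a $\mathcal G$-stopping time. Moreover,
$$\mathbb E\big[|X_{N+1}|-|X_N|\ \big|\ \mathcal G_N\big]=2\Psi(|X_N|,\sqrt\lambda)\le Ce^{-X_N^2/(2\lambda)}\le C\,\mathbb P\big(|X_{N+1}|\le1\ \big|\ \mathcal G_N\big).$$
The last step averages the normal density over the symmetric interval $[-1,1]$. With (24), we obtain $\sup_N\mathbb E|X_{N\wedge\tau_k}|\le C2^{k/3}$.

Burkholder's inequality [4] states that, for an absolute constant $C$, every martingale $Y$ satisfies
$$\mathbb P\Big(\sum_N(Y_{N+1}-Y_N)^2>T\Big)\le C\sup_N\mathbb E|Y_N|/\sqrt T.$$
Apply it to $Y_N=X_{N\wedge\tau_k}$. By Chebyshev's inequality, the first $\lceil T\rceil$ squared increments of $X$ sum to at most $T$ with probability at most $C/T$. Hence $\mathbb P(\tau_k\ge T)\le C2^{k/3}/\sqrt T$.

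If $\sigma$ falls in stage $k$, then $(1+\tau_k)(Z_k+\varepsilon_k)>1$. So either $1+\tau_k>2^{5k/6}$ or $Z_k+\varepsilon_k>2^{-5k/6}$. These events have total probability at most $C2^{-k/12}+C2^{-k/6}$. For large $k_0$, the sum over $k\ge k_0$ is at most $1/8$. ∎

The last lemma is a discrete form of the occupation time estimate associated with Tanaka's formula.

**Lemma 7** *Fix $\varepsilon,\rho,L>0$ and $z\ne z'$. Under any policy, let $Q$ count the times $t<n$ at which*
$$x^t\in\{z,z'\},\qquad \bar N_z,\bar N_{z'}\ge\varepsilon n,\qquad |m_z-m_{z'}|\le\rho/\sqrt n.$$
*Then $\mathbb EQ\le C\rho n$ for large $n$, uniformly over $\|\mu\|_\infty\le L$, with $C$ independent of $\rho$.*

*Proof* Put $H_t=m_z^t-m_{z'}^t$, $\ell=\rho/\sqrt n$ and $\psi(w)=\sqrt{\ell^2+w^2}$. The function $\psi$ is convex and 1-Lipschitz, and $\psi''\ge c/\ell$ on $[-2\ell,2\ell]$.

Let $\tau$ be the first time at which $\bar N_z,\bar N_{z'}\ge\varepsilon n$, capped at $n$. If $\tau<n$, both lookup table means stay within $Y=C(1+S^*(n))/n$ of their true values during $[\tau,n]$.

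A measurement of $x\in\{z,z'\}$ at a time $t\in[\tau,n)$ changes $H_t$ by $\pm\gamma_t(\mu_x-m_x+\epsilon^{t+1})$, where $\gamma_t=u_x/(\lambda_x+u_x)\in[c/n,C/n]$. For large $n$ we have $\gamma_t\le\ell$. The Lipschitz property handles the drift, while convexity and Taylor's formula on $\{|\epsilon^{t+1}|\le1\}$ handle the noise. Conditionally on the history $\mathcal F^t$, this gives
$$\mathbb E[\psi(H_{t+1})-\psi(H_t)\mid\mathcal F^t]\ge\frac{c}{\ell n^2}\mathbf 1\{|H_t|\le\ell\}-\frac Cn|m_x-\mu_x|.$$
Other measurements leave $H_t$ unchanged. Summing over $[\tau,n)$ and using (1), we obtain $c\,\mathbb EQ/(\ell n^2)\le C\,\mathbb EY\le C/\sqrt n$. Thus $\mathbb EQ\le C\rho n$. ∎
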